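# Longest bucket first: optimal histograms in linear space without divide and conquer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha (VLDB 2005) showed that a V-Optimal histogram of $n$ numbers with at most $B$ buckets can be constructed in $O(n^2B)$ time and $O(n)$ space. His proof, like the earlier Hirschberg-style argument, uses divide and conquer. We give a proof with no recursion. Run the usual dynamic program without its table, output the longest bucket of the optimum, and run it again on the remaining positions, with bucket lengths capped at the length just found. Each rerun takes time $O(nB)$ times that length, and the lengths add up to $n$. The proof applies to any sum or maximum of nonnegative bucket errors that can be evaluated in constant time from $O(n)$ stored words. For completeness we also give a short analysis of Guha's linear-space algorithm for Haar wavelet synopses; there the method remains his.

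## 1 Introduction

A synopsis replaces $n$ numbers by a description of size $B$. Optimal synopses are usually found by dynamic programming (DP). The optimal *error* can often be computed in little space, by discarding each row of the table once it has been used. The difficulty is to recover the *synopsis*, because tracing back needs the discarded rows.

Guha [5] removed this difficulty for several synopsis problems. His technique uses one DP to locate a place where the optimum splits in two, and then solves the two halves recursively. We ask whether the splitting is needed.

**Question** *Can an optimal histogram be recovered one bucket at a time, in linear space, within a constant factor of the time needed to compute its error?*

The answer is yes, provided the buckets are taken in the right order.

**Example 1: Histograms.** Jagadish *et al.* [8] construct V-Optimal histograms in $O(n^2B)$ time and $O(nB)$ space, with a DP of the kind that goes back to Bellman [1]. They also give an $O(n)$ space version, which finds the last bucket, removes it and starts again. That version takes $O(n^2B^2)$ time. Guha's theorem [5, Theorem 4.4] achieves $O(n^2B)$ time and $O(n)$ space together, and it is the theorem we reprove.

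The simplest earlier proof we know is Hirschberg's method [7]. Munro and Ramirez [9] applied it to level graphs, including the triangular ones that arise here. Grønlund *et al.* [4, Appendix A] spell it out for partitions into intervals, and Chen *et al.* [2] develop a general framework for reporting paths in small space. All of these divide and conquer. We instead return to the slow algorithm of [8] and remove the *longest* bucket rather than the last.

**Example 2: Wavelets.** Guha also improved the DP of Garofalakis and Kumar [3] for choosing $B$ of the data's Haar coefficients [5, Theorems 5.3 and 5.4]. Here the intervals are fixed in advance, and his top-down recomputation can already be read as "longest first". We include complete proofs of these bounds, but claim no new method for them.

### 1.1 Our contributions and overview

- Section 3 reduces histogram construction to finding a longest bucket. This reduction, with its length cap and its accounting, is our contribution. We have not found it in the literature.
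- Section 4 finds a longest bucket by adding one label to the standard DP. This completes the proof of the histogram theorem.
- Section 5 derives the wavelet bounds.

Two ingredients are borrowed. Removing a bucket and recomputing is from [8]. Carrying a small piece of the solution along with each DP value is how [5] finds its middle bucket; see also [2]. No proof below relies on a cited result. We report no experiments, and we do not treat Extended Wavelets, for which [5] gives only a sketch.

## 2 Definitions and Preliminaries

As in [5], a number occupies one word and arithmetic takes constant time. The input is $X=x_1,\dots,x_n$, and $1\le B\le n$. Errors are nonnegative and are combined by an operation $\oplus$, which is either $+$ or $\max$.

A *bucket* is a nonempty interval $I$ of consecutive positions, stored by its endpoints. It has an error $e(I)$, which we assume can be evaluated in $O(1)$ time from $O(n)$ stored words. The error of a set of buckets is the $\oplus$ of their errors, and is $0$ for the empty set.

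**Problem 1 (Histograms)** *Partition $[1,n]$ into at most $B$ buckets with the least error.*

In the V-Optimal case $\oplus$ is $+$, and each bucket is represented by its mean. Then
$$e([p,q])=\sum_{r=p}^q x_r^2-\frac1{q-p+1}\Big(\sum_{r=p}^q x_r\Big)^2 ,$$
so two arrays of prefix sums, built in $O(n)$ time, meet the assumption.

For wavelets, $n$ is a power of 2. Each dyadic interval $D$ with $|D|\ge2$ has a left half $D_0$ and a right half $D_1$. Let $\psi_D$ be $+1$ on $D_0$, $-1$ on $D_1$, and $0$ elsewhere. The Haar expansion $X=c\,\mathbf 1+\sum_D c_D\psi_D$ has $n$ terms and is computed in $O(n)$ time by repeated averaging. The error of an approximation $Y$ is $\bigoplus_j f_j(y_j)$, where each $f_j\ge 0$ can be evaluated in $O(1)$ time. This covers weighted $\ell_p$ error (through its $p$-th power) and maximum absolute or relative error.

**Problem 2 (Wavelets)** *Keep at most $B$ terms of the expansion so that their sum has the least error.*

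**Problem 3 (Dual)** *Keep as few terms as possible so that the error is at most a given $\epsilon$.*

## 3 The general technique

The last bucket of an optimum says little about the other buckets. The longest bucket bounds the length of all of them, and a DP that tries only short buckets is fast.

For $U\subseteq[1,n]$, a *$(U,k,L)$-histogram* is a partition of $U$ into at most $k$ buckets, each of length at most $L$. Problem 1 asks for an optimal $([1,n],B,n)$-histogram.

Suppose we have a procedure $\mathrm{Longest}(U,k,L)$ with the following guarantee. If $U$ is nonempty and a $(U,k,L)$-histogram exists, it returns a longest bucket of some optimal one. The whole construction is then the loop in Figure 1.

```
Algorithm Peel
1.  U ← [1,n];  k ← B;  L ← n
2.  While U is not empty
3.      I ← Longest(U,k,L);  output I
4.      U ← U \ I;  k ← k−1;  L ← |I|
```
*Figure 1: Longest bucket first.*

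**Theorem 3.1** *If $\mathrm{Longest}(U,k,L)$ takes $O(k|U|L)$ time and $O(n)$ space, then Peel solves Problem 1 in $O(n^2B)$ time and $O(n)$ space.*

**Proof:** Let $I$ be a longest bucket of an optimal $(U,k,L)$-histogram $H$. Removing $I$ from $H$ leaves a $(U\setminus I,\,k-1,\,|I|)$-histogram. Conversely, adding $I$ to any such histogram gives a $(U,k,L)$-histogram. So the new instance is feasible, and any optimum of it, together with $I$, is an optimum of the old one. By induction, the output is optimal.

The first call takes $O(n^2B)$ time. Deleting $I$ and making the next call takes $O(nB|I|)$ time. The output buckets partition $[1,n]$, so
$$\sum_I nB|I|=n^2B .$$
Only $U$, $k$ and $L$ are kept between calls. ∎

## 4 Example I: Histograms

### 4.1 Finding a longest bucket

Store $U$ as a sorted array $u_1<\dots<u_m$. The procedure in Figure 2 is the one-row DP of [8], run on this array with the cap $L$. Next to each error $E[i]$ it keeps a longest bucket $M[i]$. The set $J$ in line 5 is represented by its endpoints, and it is an interval exactly when $u_i-u_{j+1}=i-j-1$.

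```
Algorithm Longest(U,k,L)
1.  E[0] ← 0;  E[1..m] ← ∞;  M[0..m] ← ∅
2.  Repeat k times
3.      For i = m downto 1
4.          For j = i−1 downto max{0, i−L}
5.              J ← {u[j+1], ..., u[i]}
6.              If J is an interval and E[j] ⊕ e(J) < E[i]
7.                  E[i] ← E[j] ⊕ e(J)
8.                  M[i] ← the longer of M[j] and J
9.  Return M[m]
```
*Figure 2: The standard DP with one label. Ties in line 8 are broken arbitrarily.*

**Lemma 4.1** *Longest meets its guarantee in $O(k|U|L)$ time and $O(n)$ space.*

**Proof:** We claim that after $b$ rounds, $E[i]$ is the least error of a $(\{u_1,\dots,u_i\},b,L)$-histogram, or $\infty$ if there is none. We also claim that, for $i\ge1$ with $E[i]$ finite, $M[i]$ is a longest bucket of a histogram attaining $E[i]$.

This holds for $b=0$. In round $b$ the index $i$ decreases, so the entries $j<i$ still have their values from round $b-1$. For $i\ge1$, a histogram of the claimed kind consists of a last bucket $J=\{u_{j+1},\dots,u_i\}$ with $i-j\le L$, together with a $(\{u_1,\dots,u_j\},b-1,L)$-histogram. Lines 4–7 minimize over these choices. The old value of $E[i]$, if finite, also belongs to an admissible histogram. Line 8 records a longest bucket of the histogram chosen, which proves the claim.

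Lines 5–8 take constant time and run at most $kmL$ times. The arrays have $m+1$ entries each. ∎

### 4.2 The histogram theorem

Theorem 3.1 and Lemma 4.1 together give the result.

**Theorem 4.2** *A V-Optimal histogram with at most $B$ buckets can be constructed in $O(n^2B)$ time and $O(n)$ space. The same holds for any sum or maximum of nonnegative bucket errors that can be evaluated in $O(1)$ time from $O(n)$ stored words.*

**Implementation details:** Figures 1 and 2 are the entire algorithm, and the constant factor is small. The first call executes its inner loop at most $Bn(n+1)/2$ times. The call after $I$ is output executes it at most $B\,|I|\,|U\setminus I|$ times. The product $|I|\,|U\setminus I|$ counts pairs of positions with one in $I$ and the other in a bucket output later. No pair is counted twice, so all the reruns together add at most $Bn(n-1)/2$ executions. The total is at most $n^2B$.

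If evaluating $e$ takes time $Q$, the running time is therefore $O(n^2BQ)$. Also, line 4 grows $J$ one position at a time, so it is enough that $e(J)$ can be *updated* in constant time. For $\ell_\infty$ error, a running minimum and maximum do this.

### 4.3 Comparison with the earlier proofs

Guha's proof tracks the bucket containing the middle position, together with the number of buckets to its left. It needs a case analysis to maintain this triple, a stack of subproblems with separate budgets, and the solution of a recurrence for the running time.

Hirschberg's method halves the budget instead. It runs a forward DP and a backward DP, joins them at the best boundary, and recurses on both sides. It too needs a stack and a bound on the total cost of the recursion.

The proof above has one forward DP and, at any time, one remaining instance. Its label is a running maximum. Its time analysis is the identity $\sum_I|I|=n$.

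Divide and conquer does keep one advantage. When the errors satisfy the Monge inequality, it preserves the faster $O(nB)$ running time [4]. Our accounting needs the cost of a call to be proportional to $L$, and we make no such claim for it. This does not affect Theorem 4.2, since V-Optimal errors are not Monge in general. For $X=0,1,0$ we have $e([1,2])+e([2,3])=1>2/3=e([1,3])+e([2,2])$.

## 5 Example II: Wavelets

The recurrence in this section comes from [3]. Its evaluation with offsets and short arrays, and the top-down recomputation, are Guha's [5, 6]. We replace binary search by a standard merge, which shortens the analysis.

### 5.1 Computing the error

Fix a dyadic interval $D$. Suppose the kept terms among $c\,\mathbf 1$ and the $c_{D'}\psi_{D'}$ with $D'\supsetneq D$ add up to $v$ on $D$. Let $P_{D,v}[b]$ be the least error on $D$ if at most $b$ terms $c_{D'}\psi_{D'}$ with $D'\subseteq D$ are also kept. For a single position, $P_{\{j\},v}[b]=f_j(v)$.

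Write $(A*C)[b]=\min_{r+s=b}A[r]\oplus C[s]$. The term of $D$ is either dropped or kept, so
$$P_{D,v}[b]=\min\big\{(P_{D_0,v}*P_{D_1,v})[b],\ (P_{D_0,v+c_D}*P_{D_1,v-c_D})[b-1]\big\},\tag{1}$$
where an entry with index $-1$ is $\infty$.

The sequence $P_{D,v}$ is nonincreasing, and it is constant from $b=|D|-1$ on. We store it for $b\le\min\{B,|D|-1\}$, and this determines all its entries up to $B$. Put $\lambda=1$ for maximum error and $\lambda=\log_2(2B)$ for summed error.

**Lemma 5.1** *The array $P_{D,v}$ can be computed in $O(\lambda|D|^2)$ time and $O(|D|)$ space.*

**Proof:** Let $m=|D|$, and evaluate (1) depth first. A call on an interval of length $t$ holds $O(t)$ words, so the active calls hold $O(m+m/2+\cdots)=O(m)$ words. Each call makes four calls of half the length, so there are $(m/t)^2$ calls of length $t$.

For summed error, a call computes its two products directly in $O(\min\{t,B\}^2)$ time. Each length $t\le B$ then costs $O(m^2)$ in total, and there are at most $\lambda$ such lengths. The larger lengths contribute a geometric series with sum $O(m^2)$.

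For maximum error, let $A$ and $C$ be nonincreasing. Then $(A*C)[b]\le\tau$ exactly when at most $b$ entries of $A$ and $C$ together exceed $\tau$. Hence $A*C$ is the sorted merge of $A$ and $C$, and a call takes $O(t)$ time. Summing $(m/t)^2\,t$ over the powers of two $t$ gives $O(m^2)$. ∎

### 5.2 Finding the coefficients

**Theorem 5.2** *Problem 2 can be solved in $O(n)$ space, in $O(n^2)$ time for maximum error and $O(n^2\log 2B)$ time for summed error. Problem 3 can be solved in $O(n)$ space, in $O(n^2)$ and $O(n^2\log 2n)$ time respectively.*

**Proof:** The least error with at most $b$ terms is
$$\min\{P_{[1,n],0}[b],\ P_{[1,n],c}[b-1]\}.\tag{2}$$
Taking $b=B$ decides whether $c\,\mathbf 1$ is kept, and gives $[1,n]$ an offset and a budget.

Now visit the dyadic intervals of length at least 2, longest first. At $D$, with its offset $v$ and budget $b$, compute the four arrays in (1) and scan the $O(B)$ choices for a minimizing one. This decides whether $c_D\psi_D$ is kept, and gives each half its offset and budget. By (1), every decision preserves optimality.

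The offsets and budgets take $O(n)$ words. By Lemma 5.1, the time is $O\big(\sum_D(\lambda|D|^2+B)\big)$. This is $O(\lambda n^2)$, because $\sum_D|D|^2\le n^2(1+\frac12+\frac14+\cdots)$.

For Problem 3, compute the two arrays in (2) with $B=n$. Take the least $b$ whose error is at most $\epsilon$, or report that there is none. Then recover the terms for that $b$ as above. ∎

## 6 Summary

Optimal histograms can be built in $O(n^2B)$ time and $O(n)$ space without divide and conquer. The remove-and-recompute algorithm loses its extra factor of $B$ once it removes the longest bucket and uses that length to cap the next run. Each bucket then pays for one rerun in proportion to its length, and the lengths add up to $n$.
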